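# The Exact Cost of Delegating Adam Privately: Hölder Exponents and the Limits of Noise Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

A model owner can delegate unlearning by sending noisy copies of its checkpoint to executors and decoding their updates. For a smooth trainer, correlated noise of size $\sigma$ leaves an error of order $\sigma^2$. We determine what is achievable when the trainer is Adam or AdamW with stabilizer $\varepsilon\le\sigma$. On well-conditioned, high-dimensional least squares, the optimal error after $R$ rounds of $H\ge2$ local steps is $\sigma^{(a_H)^R+o(1)}$. The exponent satisfies an explicit recursion, is at most $1/2$, and decays like $H^{-\gamma}$, where $\gamma\approx0.2938$ solves $(1+\gamma)^{1+\gamma}=2\gamma^\gamma$. One noisy copy with no decoding attains this rate. No private code with a fixed number of executors improves it, even if an arbitrary decoder sees every gradient they compute. Equivalently, $a_H$ is the mean-square Hölder exponent of Adam under Gaussian perturbations of its initialization. Quadratic accuracy returns if more than three quarters of the steps only accumulate moments, and this fraction is sharp. We also show that Adam destroys dimension-free privacy composition after two rounds, and that a $\sqrt\sigma$ barrier holds for a broad class of nonconvex losses.

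## 1 Introduction

Unlearning needs a checkpoint and a forget set, and the two may belong to parties who will not exchange them. DARC (Anonymous, 2027) gives each of several executors a noisy checkpoint and lets each run an existing trainer. The server then averages the updates with weights under which the noises sum to zero. If the trainer has a Lipschitz Jacobian, only a second-order error remains.

DARC's benchmark experiments use AdamW, for which that paper leaves the smoothness hypothesis unverified. Its measurements give reason for doubt. The decoded update has relative error $0.389$, while the three individual copies have errors $0.492$, $0.517$ and $0.373$. The paper also leaves open whether privacy composes across rounds.

Adam is smooth wherever no coordinate has a vanishing gradient history. A large model, however, always has some coordinates near that singularity, and their errors spread to all the others. We ask *how accurately any protocol can recover the noise-free Adam update from runs on private copies.*

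**Contributions.**

1. **Exact error of linear decoding.** Every Gaussian linear code, including DARC, has error $\sigma^{(a_H)^R+o(1)}$. Cancellation of any order leaves the exponent unchanged (Theorem 1).
2. **A matching bound for all codes and decoders.** The lower bound holds for arbitrary private views and nonlinear decoders with access to all executor gradients (Theorem 2).
3. **A sharp repair.** Initial steps with zero learning rate restore error $O(\sigma^2)$ when they make up more than $3/4$ of the run. Any smaller fraction than $3/4$ fails (Theorem 3).
4. **Failure of composition.** With $\varepsilon=0$, two rounds of DARC admit no dimension-free bound of the form that holds for one round (Corollary 1).

These results concern a quadratic loss on which DARC with SGD is exact at every noise level, so the entire error is due to the optimizer. Proposition 2 extends the $\sqrt\sigma$ barrier to nonconvex losses in every dimension.

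## 2 Related Work

**Private delegated computation.** Analog coded computing evaluates polynomials on noisy real shares (Soleymani et al., 2020). Sharp privacy–accuracy trade-offs are known for products (Cadambe et al., 2023; Hu & Cadambe, 2026). DARC supplies our protocol and question. All these analyses use polynomial structure or a Taylor expansion.

**Stability and reproducibility.** On smooth losses, SGD is Lipschitz in its initialization (Hardt et al., 2016). Acceleration can make the constant exponentially large (Attia & Koren, 2021), although the Hölder exponent stays one. Stronger instability is known for nonsmooth losses (Bassily et al., 2020; Ahn et al., 2022), and Kwok et al. (2025) measure sensitivity in neural network training. Adam's relation to sign descent (Balles & Hennig, 2018), the large variance of its early adaptive rates (Liu et al., 2020), and its basis dependence (Singh, 2026) are established. We know of no earlier determination of its Hölder exponent.

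**High-dimensional dynamics.** Mean-field theory predicts that threshold units turn a small perturbation into its square root (van Vreeswijk & Sompolinsky, 1996; Keup et al., 2021). That idea accounts for Adam's first step. Exponents below $1/2$ within one round come from a different, multi-step mechanism. Our limit uses standard Gaussian conditioning (Bayati & Montanari, 2011; Bolthausen, 2014).

## 3 Setting and Threat Model

Write $|x|$ for the Euclidean norm and $\|x\|=|x|/\sqrt d$ for $x\in\mathbb R^d$. For a scalar random variable, $\|X\|$ is its $L^2$ norm.

**Trainer.** Fix $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$. For one coordinate with gradient history $g\in\mathbb R^h$, Adam's direction (Kingma & Ba, 2014) is

$$U_h(g)=\frac{\sum_{l\le h}p_{h,l}\,g_l}{\big(\sum_{l\le h}q_{h,l}\,g_l^2\big)^{1/2}+\varepsilon},\qquad U_h(0)=0.$$

The weights $p_{h,l}\propto\beta_1^{h-l}$ and $q_{h,l}\propto\beta_2^{h-l}$ each sum to one. A round starts from zero moments and applies, coordinatewise,

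$$x_h=\omega_hx_{h-1}-\eta_hU_h(g_1,\dots,g_h),\qquad h=1,\dots,H.$$

Here $\omega_h\in(0,1]$ is decoupled weight decay. Except in Theorem 3, all $\eta_h\ne0$. Negative values give gradient ascent. Denote the round maps by $\Phi_1,\dots,\Phi_R$. The target is $\theta^{(R)}=\Phi_R\circ\cdots\circ\Phi_1(\theta)$.

**Client data.** Each step uses a fresh minibatch loss $\frac12|Ax-y|^2$. The matrix $A\in\mathbb R^{2d\times d}$ has independent $N(0,1/(2d))$ entries, and $y\sim N(0,I)$ is independent of it. With probability tending to one, the Hessian has spectrum in $[0.08,3]$. All runs use the same minibatches. The checkpoint $\theta\sim N(0,I_d)$ is independent of the data.

**Linear codes.** The server starts from $\hat\theta=\theta$. In each round, with map $\Phi$, it sends $x^i=\hat\theta+\sigma e^i$ to executor $i\in\{1,\dots,m\}$ and sets

$$\hat\theta\leftarrow\hat\theta+\sum_iw_i\big(\Phi(x^i)-x^i\big),\qquad\sum_iw_i=1.$$

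Across coordinates and rounds, the vectors $(e^1_j,\dots,e^m_j)$ are independent copies of a fixed centered Gaussian vector with positive variances. The code is *cancelling* if $\sum_iw_ie^i=0$.

DARC with an isotropic profile and unit server step is a cancelling code. Its signed-permutation keys commute with Adam (its Theorem 3), so we omit them. By Lemma 1, the following limit in probability exists and is deterministic:

$$\mathrm{Err}_R(\sigma)=\lim_{d\to\infty}\|\hat\theta-\theta^{(R)}\|.$$

**General codes.** First-round views may be any randomized functions of $\theta$, drawn independently of the data. Call them *$\sigma$-private* if, for each $i$ and all $\theta,\theta'$,

$$\mathrm{TV}\big(x^i(\theta),x^i(\theta')\big)\le\frac{|\theta-\theta'|}{2\sigma}.\tag{1}$$

By Pinsker's inequality, this follows from a Rényi bound $D_\lambda\le\lambda|\theta-\theta'|^2/(2\sigma^2)$ for all $\lambda>1$, the form proved for DARC. Condition (1) demands no protection against collusion.

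Constants $c,C>0$ may depend on $H,R,m$, the fixed linear code, and $\beta_1,\beta_2,\eta_h,\omega_h$. They never depend on $d$, $\sigma$ or $\varepsilon$.

## 4 The Exponent of Adam

Define

$$a_0=1,\qquad a_n=\min_{0\le k<n}\ \frac{n}{2(n-k)}\,a_k.\tag{2}$$

Thus $a_1,\dots,a_6=\frac12,\frac12,\frac38,\frac13,\frac5{16},\frac3{10}$. The sequence is nonincreasing, because each candidate is nonincreasing in $n$. For $n\ge2$ a minimizer can be chosen with $k\ge1$.

The recursion has the following interpretation. Suppose two runs are at distance $\delta$ after step $k$. Their next gradients then differ by about $\delta$ in a typical coordinate. A fraction of about $r^n$ of the coordinates have their first $n$ gradients all of size $r$. In these coordinates, each further step multiplies the discrepancy by $1/r$.

With $r=\delta^{1/(n-k)}$, their discrepancy reaches order one at step $n$. The distance between the runs is then $r^{n/2}=\delta^{n/(2(n-k))}$. The Hessian spreads this larger distance over all coordinates, and the process repeats.

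**Proposition 1 (Decay of the exponent).** *Let $\gamma\approx0.2938$ solve $(1+\gamma)^{1+\gamma}=2\gamma^\gamma$. For an absolute constant $C$ and all $n\ge1$,*

$$\tfrac12n^{-\gamma}\le a_n\le Cn^{-\gamma}.$$

*Proof.* Put $b_n=n^\gamma a_n$ and $\psi(u)=u^{1+\gamma}/(2(u-1))$. For $n\ge2$ we have $b_n=\min_{1\le k<n}b_k\psi(n/k)$. The minimum of $\psi$ on $(1,\infty)$ is $1$, attained at $u_*=1+1/\gamma$. Hence $b_n\ge b_1=1/2$. For $n\ge5$, the choice $k=\lfloor n/u_*\rfloor$ gives $b_n\le(1+C/n)b_k$. These indices decrease geometrically, so the product of the factors is bounded. ∎

## 5 Fidelity and Privacy of Delegated Adam

### 5.1 Exact error of linear codes

**Theorem 1 (Exact exponent).** *For every linear code and every $\nu>0$, there are $c,C>0$ such that, for $0<\sigma\le c$ and $0\le\varepsilon\le\sigma$,*

$$c\,\sigma^{(a_H)^R}\le\mathrm{Err}_R(\sigma)\le C\sigma^{(a_H)^R-\nu}.$$

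*The upper bound holds for every $\varepsilon\ge0$.*

The case $m=R=1$ is a statement about Adam itself. Two runs with identical data, started a Gaussian perturbation of size $\sigma$ apart, end at distance $\sigma^{a_H+o(1)}$. No positive Hölder exponent is valid for all horizons.

The condition on $\varepsilon$ can be relaxed. If $\varepsilon\le\sigma^q$ for a fixed $q>0$, the one-round exponent is still of order $H^{-\gamma}$ for large $H$ (Appendix D.4).

### 5.2 Arbitrary codes and decoders

**Theorem 2 (No protocol improves the exponent).** *Let $H\ge2$. There is $c>0$ such that the following holds for $0<\sigma\le c$ and $0\le\varepsilon\le\sigma$. Let $m$ executors run the first round from any $\sigma$-private views. Let $\hat\theta$ be any function of $\theta$, the server's randomness, the views, all gradients computed in those runs, and every minibatch other than the second one of the first round. Then*

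$$\liminf_{d\to\infty}\mathbb E\|\hat\theta-\theta^{(R)}\|\ge c\,\sigma^{(a_H)^R}.$$

This decoder can simulate any strategy for the later rounds. Theorems 1 and 2 therefore identify the optimal exponent, and a single noisy copy attains it.

The second local step is essential. On a quadratic loss, a server that collects gradients and publishes new views after every step can run Adam exactly by itself.

### 5.3 Restoring second-order accuracy

**Theorem 3 (Three-quarters threshold).** *Let $1\le K<H$, with $\eta_h=0$ exactly when $h\le K$. For small $\sigma$:*

1. *Every linear code has $\mathrm{Err}_1(\sigma)\ge c\,\sigma^{H/(2(H-K))}$ when $\varepsilon\le\sigma$.*
2. *If $K>H/2$, every cancelling code has $\mathrm{Err}_1(\sigma)\le C_b\,\sigma^b$ for all $\varepsilon\ge0$ and all $b\in(0,2]$ with $b<H/(2(H-K))$.*

In particular, DARC has error $O(\sigma^2)$ uniformly in $\varepsilon$ if $K>3H/4$, and it does not if $K<3H/4$. No fixed number of frozen steps suffices for all horizons.

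### 5.4 Privacy across rounds

Consider two executors with views $\hat\theta\pm\sigma e$, where $e\sim N(0,I_d)$, and equal weights. Fix the client data. Say that a transcript has *cost $\rho$* if $D_\lambda\le\lambda\rho$ for all $\lambda>1$ and all checkpoints with $|\theta-\theta'|\le1$. One view has cost $1/(2\sigma^2)$ in every dimension.

**Corollary 1 (Composition fails).** *Let $\varepsilon=0$, and fix $H\ge1$, $\sigma>0$ and $\rho<\infty$. The probability over the data that one executor's first two views have cost $\rho$ tends to zero as $d\to\infty$.*

### 5.5 General losses

**Proposition 2 (A general square-root barrier).** *Let the step-$h$ gradient be $\nabla L_h(x)+z_h$, where the $z_h\sim N(0,I_d)$ are independent and shared by all runs. Assume $|\partial_jL_h|\le B$ everywhere. Fix $\theta$, and suppose a matrix $J$ with all row norms at least $1/B$ satisfies*

$$\sum_j\big|\partial_jL_1(\theta+v)-\partial_jL_1(\theta)-(Jv)_j\big|\le B|v|^2\quad\text{for all }v.$$

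*Then every linear code has $\mathbb E\|\hat\theta-\theta^{(1)}\|^2\ge c\sigma$ for $0\le\varepsilon\le\sigma\le c$. The constant may depend on $B$, but not on $d$.*

## 6 Conclusion

For Adam started from zero moments, the accuracy of private delegation is set by rare coordinates with small gradient histories. On Gaussian least squares they determine an exact exponent that no code or decoder improves. The same sensitivity prevents dimension-free privacy composition. Second-order cancellation returns once enough gradient history is accumulated before the parameters move.

## A Appendix Roadmap and Claim Scope

Appendix B reduces training to a scalar process. Appendices C and D prove the upper and lower bounds of Theorems 1 and 3. Appendix E proves Theorem 2, and Appendix F proves the remaining statements.

The exact exponents concern Gaussian least squares, with $d\to\infty$ before $\sigma\to0$. Constants are not optimized, and for large $H$ the rates may appear only at very small $\sigma$. The lower bounds do not cover $\sigma\to0$ with $\varepsilon>0$ fixed. All errors are measured in parameter space, so they do not bound forgetting quality. The results agree qualitatively with DARC's measurements but do not establish their cause.

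## B The High-Dimensional Limit

### B.1 Bounds on the Adam direction

For $g\ne0$ and all $v$, uniformly in $\varepsilon\ge0$,

$$|U_h|\le C,\qquad|U_h(g+v)-U_h(g)|\le C\frac{|v|}{|g|},\tag{3}$$

$$|U_h(g+v)-U_h(g)-\nabla U_h(g)\cdot v|\le C\frac{|v|^2}{|g|^2}.\tag{4}$$

Indeed, the square root in $U_h$ is a Euclidean norm equivalent to $|g|$. Differentiation gives $|\nabla U_h|\le C/|g|$ and $|\nabla^2U_h|\le C/|g|^2$. Taylor's theorem covers $|v|\le|g|/2$. Boundedness and the gradient bound cover the remaining case.

### B.2 The scalar process

Index the clean run by $0$ and the executors by $1,\dots,m$. Within a round, define

$$G_h^i=X_{h-1}^i+W_h^i+Z_h,\qquad X_h^i=\omega_hX_{h-1}^i-\eta_hU_h(G^i_{1:h}).\tag{5}$$

Here $Z_h\sim N(0,1)$, and $W_h$ is a centered Gaussian vector with the deterministic covariance

$$\mathbb E\,W_h^iW_h^j=\tfrac12\,\mathbb E\,X_{h-1}^iX_{h-1}^j.$$

The $Z_h$, the vectors $W_h$, and the vector of initial values are mutually independent. Between rounds, apply the scalar version of the linear code.

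**Lemma 1.** *The joint empirical coordinate law of all iterates and gradients converges in Wasserstein-2 distance, in probability, to the law of this process.*

*Proof.* Induct on the steps. Condition on the past. Let $P$ project onto the span of the current iterates $x^i$, and put $r^i=Ax^i-y$. The residuals depend only on $(AP,y)$, which is independent of $AP^\perp$. So we may replace $AP^\perp$ by $\tilde AP^\perp$, with $\tilde A$ an independent copy of $A$. The gradients become

$$PA^\top APx^i-PA^\top y-P\tilde A^\top r^i+\tilde A^\top r^i.$$

Since $P$ has bounded rank, the first term is $x^i+o(\sqrt d)$ in Euclidean norm, and the next two have norm $O(1)$, in probability.

Given the residuals, the last term has independent, identically distributed Gaussian coordinates. Their covariance across runs is

$$\frac{\langle r^i,r^j\rangle}{2d}\longrightarrow\tfrac12\mathbb EX^iX^j+1.$$

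The law of large numbers gives the first equation of (5). The second follows because $U_h$ is bounded and continuous away from the origin, where the limit has no mass. Coding and decoding are linear operations with fresh independent noise, so they also preserve convergence. ∎

Write

$$D_h^i=X_h^i-X_h^0,\qquad V_h^i=W_h^i-W_h^0,\qquad\Delta_h^i=G_h^i-G_h^0.$$

Then

$$\Delta_h^i=D_{h-1}^i+V_h^i,\qquad V_h^i\sim N\big(0,\tfrac12\|D_{h-1}^i\|^2\big).\tag{6}$$

## C Upper Bounds

### C.1 Moments of the amplification factor

Let $\mathcal W$ be the σ-field generated by the round's initial values and $W_1,\dots,W_H$. Define

$$\Pi_{k,n}=\prod_{h=k+1}^n\max\big(1,\,|G^0_{1:h}|^{-1}\big).$$

**Lemma 2.** *If $0<p<n/(n-k)$, then $\mathbb E[\Pi_{k,n}^p\mid\mathcal W]\le C_p$.*

*Proof.* Put $u_l=\min(1,|G_l^0|)$. A maximum dominates a weighted geometric mean, so for $h>k$,

$$\min(1,|G^0_{1:h}|)\ge u_h^{(n-k)/n}\prod_{l\le k}u_l^{1/n}.$$

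Multiplying over $h$ gives $\Pi_{k,n}\le\prod_{l\le n}u_l^{-(n-k)/n}$. Given $\mathcal W$ and the earlier steps, $G_l^0$ has density at most one, because of $Z_l$. Integrate successively, using $p(n-k)/n<1$. ∎

### C.2 Upper bound in Theorem 1

Fix one executor and drop its index. By (3) and (6),

$$\max_{l\le n}|D_l|\le C\max\big(1,|G^0_{1:n}|^{-1}\big)\Big(\max_{l<n}|D_l|+\sum_{l\le n}|V_l|\Big).\tag{7}$$

Put $T_0=|D_0|+|V_1|$, and $T_k=|V_{k+1}|$ for $k\ge1$. These variables are $\mathcal W$-measurable and satisfy $\|T_k\|\le2\|D_k\|$.

Iterating (7) gives $|D_n|\le C\sum_{k<n}T_k\Pi_{k,n}$. Boundedness of $U_h$ also gives $|D_n|\le|D_0|+C$. Hence

$$|D_n|\le|D_0|+C\sum_{k<n}\min(1,T_k\Pi_{k,n}).$$

Choose $0<p_k<\min(2,n/(n-k))$. Using $\min(1,z)^2\le z^{p_k}$, Lemma 2 and Jensen's inequality,

$$\|D_n\|\le\|D_0\|+C\sum_{k<n}\|D_k\|^{p_k/2}.$$

By (2) and monotonicity, $a_k\min\big(1,n/(2(n-k))\big)\ge a_n$. Induction now shows that $\|D_0\|\le\delta\le1$ implies $\|D_n\|\le C_\nu\delta^{a_n-\nu}$ for every $\nu>0$.

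A round that starts with error $e$ has $\|D_0^i\|\le e+C\sigma$. It ends with error at most

$$e+\sum_i|w_i|\big(\|D_H^i\|+\|D_0^i\|\big).$$

Iterating over the $R$ rounds proves the bound. ∎

### C.3 Theorem 3, part 2

The first $K$ steps cause no amplification. Put

$$S_n=\sum_i\Big(|D_0^i|+\sum_{l\le n}|V_l^i|\Big).$$

For $n>K$, inequality (7) gives $|D_n^i|\le CS_n\Pi_{K,n}$. Since $K>H/2$, Lemma 2 applies to $\Pi=\Pi_{K,H}$ with $p=2$. By induction, $\|D_n^i\|\le C\sigma$ for all $n$. Thus $S=S_H$ is a sum of absolute values of Gaussians with standard deviation $O(\sigma)$, and $\mathbb ES^p\le C_p\sigma^p$.

Let a bar denote the $w$-weighted sum over executors. Cancellation gives $\bar D_0=0$, so $\mathrm{Err}_1=\|\bar D_H\|$. Also $\|\bar V_h\|=\|\bar D_{h-1}\|/\sqrt2$. By (4), for $h>K$,

$$|\bar D_h|\le|\bar D_{h-1}|+\frac{C|\bar\Delta_{1:h}|}{|G^0_{1:h}|}+\frac{C\max_i|\Delta^i_{1:h}|^2}{|G^0_{1:h}|^2}.$$

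The last term is at most $CS^2\Pi_{K,h}^2$. Induction gives

$$|\bar D_n|\le C\,\Pi_{K,n}\sum_{l\le n}|\bar V_l|+CS^2\Pi_{K,n}^2.$$

Since $|\bar D_n|\le C$, the second term can be replaced by $C\min(1,S\Pi)^2$. Take $p=2b$, so that $p\le4$ and $p<H/(H-K)$. Then $\mathbb E\min(1,S\Pi)^4\le\mathbb E(S\Pi)^p\le C\sigma^p$. Therefore

$$\|\bar D_n\|\le C\max_{l<n}\|\bar D_l\|+C\sigma^b,$$

and induction completes the proof. ∎

## D Lower Bounds for Linear Codes

### D.1 A gradient gap cannot be hidden by the optimizer state

Two runs may have different moments and parameters. We must show that these differences cannot offset a gap between their current gradients. Set

$$f_{a,b}(x)=\frac{a+x}{\sqrt{b^2+x^2}+\varepsilon}.$$

**Lemma 3.** *For all $L\ge1$ and $t>0$ there is $c>0$ with the following property. Suppose*

$$L^{-1}\le b\le L,\quad b'\ge0,\quad|a|\le Lb,\quad|a'|\le Lb',\quad0\le\varepsilon\le c.$$

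*Then for all real $\Delta$ and $y$, the inequality*

$$|f_{a',b'}(x+\Delta)-f_{a,b}(x)-y|\ge c\min(1,|\Delta|)$$

*holds for all $x\in[1,2]$ outside a set of measure at most $t$.*

*Proof.* Otherwise take counterexamples with $c\to0$, and hence $\varepsilon\to0$. Put $\lambda=\min(1,|(a'-a,b'-b,\Delta)|)$. It is positive and at least $\min(1,|\Delta|)$. Pass to a subsequence on which $(a,b)$ and $\lambda$ converge. We claim that, along a further subsequence,

$$\frac{f_{a',b'}(x+\Delta)-f_{a,b}(x)}{\lambda}$$

converges almost everywhere on $[1,2]$ to a function $F$ whose level sets are null.

*Case 1: $\lambda\to0$.* The limit is a directional derivative. For some unit vector $(u,v,s)$,

$$F(x)=\frac{u(b^2+x^2)-vb(a+x)+s(b^2-ax)}{(b^2+x^2)^{3/2}}.$$

If the numerator vanished identically, we would have $u=0$, $vb=-sa$ and $s(a^2+b^2)=0$, which is impossible. So $F$ is nonzero, analytic on $\mathbb R$, and tends to zero at infinity. It is therefore nonconstant.

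*Case 2: $\lambda\not\to0$, and either $(b',\Delta)$ is unbounded or $b'\to0$.* If $(b',\Delta)$ is unbounded, the first function is bounded and its derivative on $[1,2]$ tends to zero along a subsequence. Its limit is then constant. Otherwise its limit is a shifted sign function. In both situations the claim follows, because the limit of $f_{a,b}$ is analytic and nonconstant.

*Case 3: $\lambda\not\to0$, and all parameters converge, with $b'>0$ in the limit.* Then $F$ is analytic on $\mathbb R$ and tends to zero at infinity. If it were constant, it would vanish. Squaring the two functions and comparing poles would give $\{\pm ib\}=\{-\Delta\pm ib'\}$. Thus $\Delta=0$ and $b'=b$, and then $a'=a$. This contradicts $\lambda\not\to0$.

These cases are exhaustive up to subsequences, so the claim holds. Since the distribution of $F$ has no atoms, the measure of $\{|F-y|<s\}$ tends to zero with $s$, uniformly in $y$. Convergence in measure then shows that the exceptional sets have measure tending to zero, a contradiction. ∎

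### D.2 Amplification

We use two elementary facts about Gaussians.

**(G1)** Let $V\in\mathbb R^m$ be centered Gaussian with every $\|V^i\|\ge\delta$. For any constants $D^i$ and any $\Lambda\ge1$,

$$\Pr\big(\min_i|D^i+V^i|\ge\Lambda\delta\big)\ge c(m,\Lambda)>0.$$

To see this, write $V$ as a linear image of a standard Gaussian in $\mathbb R^m$. The excluded set is a union of $m$ slabs of width at most $2\Lambda$. These cover at most half of the centered ball of radius $C(m)\Lambda$, on which the density is bounded below.

**(G2)** Let $V$ be a centered Gaussian of any variance, $D\ne0$, and $0<t\le1/2$. Then $\Pr(|D+V|\le t|D|)\le t$. This holds because the density of $V$ at $v$ is at most $1/(4|v|)$.

Let $\mathcal F_h$ contain everything through step $h-1$, together with $W_h$. The next lemma uses only (5), the independence assumptions, and bounds on $\|X_0^0\|$ and $\|W_h^0\|$. The covariances of the $W_h$ are otherwise unrestricted.

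**Lemma 4.** *Let $0\le k<n\le H$, with $k\ge1$ or $n=1$, and let $\eta_h\ne0$ for $k<h\le n$. Fix real weights $w_i$ and a constant $C_0$. Suppose that $\|V_{k+1}^i\|\ge\delta$ for every $i\ge1$, that $\varepsilon\le C_0\delta$, and that $\delta$ is sufficiently small. Then every $\mathcal F_n$-measurable $Y$ satisfies*

$$\Big\|X_n^0-\sum_iw_iX_n^i-Y\Big\|\ge c\,\delta^{n/(2(n-k))}.$$

*Proof.* Put $r=\delta^{1/(n-k)}$. We choose constants $c_1\le1$, $\Lambda$ and $M$ below, in that order. For $k<h\le n$, set

$$\ell_h=\Lambda\,c_1^{\,h-n}\,r^{\,n-h+1}.$$

Then $\ell_{k+1}$ is a constant multiple of $\delta$, $\ell_{h+1}=c_1\ell_h/r$, and $\ell_n=\Lambda r$. For small $\delta$ we also have $\ell_h\le r$ when $h<n$.

Let $B_h\in\mathcal F_h$ be the event that

- $|X_0^0|\le M$ and $|W_h^0|\le M$;
- $G_l^0\in[r,2r]$ for all $l<h$;
- $\min_i|\Delta_h^i|\ge\ell_h$, if $h>k$.

Choose $M$ so that each bound involving $M$ fails with probability at most $1/4$, and at most half the constant that (G1) gives for the threshold $\ell_{k+1}$. On $B_h$, the variable $X_{h-1}^0$ is bounded by (3). So $x=G_h^0$ has conditional density at least $c$ on $[-2,2]$, given $\mathcal F_h$.

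We claim that $\Pr(B_h)\ge cr^{h-1}$. For $h\le k+1$ this follows from the density bound, the choice of $M$, and (G1) at $h=k+1$.

Now let $k<h<n$, and condition on $\mathcal F_h$ within $B_h$. Here $h\ge2$ and $n-k\ge2$, so $\varepsilon/r\le C_0r$ is small. As a function of its last argument, $U_h$ is a positive constant times $f_{a,b}$, with a rescaled stabilizer and

$$a=\sum_{l<h}\beta_1^{h-l}g_l,\qquad b^2=\sum_{l<h}\beta_2^{h-l}g_l^2.$$

Every history satisfies $|a|\le Cb$, and the clean history has $b$ of order $r$. Executor $i$ has last argument $x+\Delta_h^i$, and $\Delta_h^i$ and $D_{h-1}^i$ are fixed by the conditioning.

Rescale by $r$ and apply Lemma 3 with $t=1/(2m)$. For at least half of the $x\in[r,2r]$, all executors satisfy

$$|D_h^i|\ge c'\ell_h/r,$$

where $c'$ does not depend on $\Lambda$ or $M$. Put $c_1=\min(1,c'/(4m))$. By (G2), with probability at least $3/4$ over $W_{h+1}$, all $|\Delta_{h+1}^i|\ge\ell_{h+1}$. The bound $|W_{h+1}^0|\le M$ also has probability at least $3/4$. Hence $\Pr(B_{h+1})\ge cr\Pr(B_h)$, which proves the claim.

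Finally, condition on $\mathcal F_n$ within $B_n$. Compare the values $x$ and $-x$ of $G_n^0$, for $x\in[r/2,r]$. The clean denominator is the same for both and is at most $Cr$. So the clean direction changes by at least a constant $c_2>0$.

Each executor's history has norm at least $(\Lambda-1)r$. By (3), its direction changes by at most $C/(\Lambda-1)$. Choose $\Lambda$ so that the weighted sum of these changes is at most $c_2/2$.

At one of $x$ and $-x$, the error therefore has absolute value at least $|\eta_n|c_2/4$. This has conditional probability at least $cr$. The mean-square error is thus at least $cr^n=c\,\delta^{n/(n-k)}$. ∎

### D.3 Lower bounds in Theorems 1 and 3

Suppose a round starts with $\|D_0^i\|\ge\delta$ for every executor, where $\delta$ is small and $\varepsilon\le C\delta$. Apply Lemma 4 to one executor at a time, using (6) and a minimizing $k$ in (2). Induction gives

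$$\|D_n^i\|\ge c\,\delta^{a_n}\qquad(n\le H).\tag{8}$$

Now apply the lemma at $n=H$ with the decoder's weights, absorbing the round's initial values into $Y$. The round ends with error at least $c\,\delta^{a_H}$.

In the first round we may take $\delta=c\sigma$. In each later round the publication noise is fresh, so every $\|D_0^i\|$ is at least the preceding error. Iteration proves the lower bound of Theorem 1.

For Theorem 3, the frozen steps leave $\|D_K^i\|\ge c\sigma$. Lemma 4 with $k=K$ and $n=H$ proves part 1. ∎

### D.4 Larger stabilizers

Suppose only that $\varepsilon\le\sigma^q$. The proof of Lemma 4 applies whenever $\varepsilon/r\to0$. This holds if $\delta\ge c\sigma$ and $n-k>1/q$.

We also have $\|D_1^i\|\ge c\sigma$. Indeed, with probability bounded below, $G_1^0\in[1,2]$, $|D_0^i|\in[\sigma,2\sigma]$ and $|V_1^i|\le\sigma$. The two directions then differ by only $O(\varepsilon\sigma)$.

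Follow the geometric sequence of Proposition 1 down from $H$ to a constant depending on $q$. Reach that constant by one application of Lemma 4 from $k=1$. For large $H$ this gives $\mathrm{Err}_1\ge c\,\sigma^{C_qH^{-\gamma}}$. The upper bound of Theorem 1 is unchanged.

## E Arbitrary Codes and Decoders

Let $\theta_1$ and $x_1^i$ be the clean and executor iterates after the first step. We show that $\theta_1$ lies far from the executors' span. We then alter the second minibatch in a way that no executor detects.

### E.1 Privacy separates the clean iterate from the span

**Lemma 5.** *With probability at least $1/2-o(1)$,*

$$\inf_{w\in\mathbb R^m}\Big\|\theta_1-\sum_iw_ix_1^i\Big\|\ge c\sqrt\sigma.$$

*Proof.* Condition on the first design matrix, and assume that its Hessian $J$ has spectrum in $[0.08,3]$. Each row $J_j$ has norm at least $0.08$. By (1) and the Gaussian prior, for $\sigma\le1$ and any fixed $v$,

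$$\mathrm{TV}\big((\theta+v,x^i),(\theta,x^i)\big)\le\frac{|v|}2+\frac{|v|}{2\sigma}\le\frac{|v|}\sigma.$$

Let $T=\langle J_j,\theta-x^i\rangle$, which is the gap between the first gradients in coordinate $j$. Choose $v$ parallel to $J_j$ with $\langle J_j,v\rangle=3r$. Then

$$\Pr(|T|\le r)\le\Pr(T\le r)-\Pr(T+3r\le r)\le38r/\sigma.$$

Set $r=\sigma/(152m)$. Call a coordinate *isolated* if all $m$ gaps exceed $r$ in absolute value. By a union bound and Markov's inequality, at least half the coordinates are isolated with probability at least $1/2$.

The first gradient's noise has law $N(0,J)$. Write it as $\xi+\sqrt{0.08}\,\zeta$, with $\zeta$ standard Gaussian and independent of $\xi$. With probability tending to one, $\|J\theta+\xi\|\le5$. Condition also on $\theta$, the views and $\xi$. At least $d/4$ coordinates are then isolated and satisfy $|(J\theta+\xi)_j|\le10$.

In each such coordinate, the clean gradient has density at least $c$ on $[-r,r]$. Write it as $rz$, with $z\in[-1,1]$. The clean direction is

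$$\phi_s(z)=\frac z{|z|+s},\qquad s=\varepsilon/r\in[0,152m].$$

No executor's gradient changes sign on this interval, so each executor's direction is a fractional linear function of $z$. Consequently

$$\Big(\theta_1-\sum_iw_ix_1^i\Big)_j=-\eta_1\Big(\phi_s(z)-\frac{p(z)}{q(z)}\Big),$$

where $p$ and $q$ are polynomials of degree at most $m$.

Uniformly in $p,q,s$, the bracket has absolute value at least $c$ on a set of measure at least $c$. Otherwise, normalize the joint coefficient vectors of a sequence of counterexamples and pass to a limit. We obtain $p=\phi_sq$ almost everywhere, with $(p,q)\ne(0,0)$. This is impossible, because $\phi_s$ is given by different rational functions on the two sides of zero.

Thus, for each $w$, the expected fraction of coordinates with error at least $c$ is at least $c\sigma$. The points $(\theta_{1,j},x^1_{1,j},\dots,x^m_{1,j})$ are conditionally independent across $j$. Slabs in $\mathbb R^{m+1}$ have VC dimension $O(m)$. By symmetrization and Sauer's lemma, the empirical fractions deviate from their means by $O(\sqrt{m\log d/d})$ in expectation, uniformly over $w$. The lemma follows. ∎

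### E.2 Proof of Theorem 2

Condition on a first step satisfying Lemma 5. Write the component of $\theta_1$ orthogonal to the $x_1^i$ as $tu$, with $|u|=1$ and $t\ge c\sqrt{\sigma d}$.

Let $(A,y)$ be the second minibatch, and let $Q$ project onto the span of the executor residuals $Ax_1^i-y$. Define

$$b=Q^\perp Au,\qquad A'=A-2bu^\top.$$

The projection $Q$ depends only on $A(I-uu^\top)$ and $y$, while $Au$ is an independent isotropic Gaussian. Hence $(A',y)$ has the same conditional law as $(A,y)$.

Each $x_1^i$ is orthogonal to $u$, so the executor residuals are unchanged. Each residual is orthogonal to $b$, so the executor gradients are unchanged too. Keep all other minibatches fixed. The decoder then has identical inputs for both datasets. If $\theta'^{(R)}$ is the target under $A'$, the triangle inequality gives

$$\mathbb E\|\hat\theta-\theta^{(R)}\|\ge\tfrac12\,\mathbb E\|\theta^{(R)}-\theta'^{(R)}\|,\tag{9}$$

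with both expectations conditional on the first step.

It remains to compare the two clean runs. Discarding an event of probability $o(1)$, we may assume that the empirical law of the clean first step is within $o(1)$ of its limit. From any sequence of such realizations, extract a subsequence on which $t/\sqrt d\to\tau\ge c\sqrt\sigma$.

Repeat the proof of Lemma 1 at step two, with $P$ projecting onto the span of $\theta_1$ and the $x_1^i$. We have $A'P^\perp=AP^\perp$, and both clean residuals depend only on $(AP,y)$. Since $(A',y)$ and $(A,y)$ have the same law, the two clean gradients are, up to $o(\sqrt d)$,

$$\theta_1+\tilde A^\top(A\theta_1-y)\qquad\text{and}\qquad\theta_1+\tilde A^\top(A'\theta_1-y).$$

Both $A\theta_1$ and $A'\theta_1$ are asymptotically orthogonal to $y$. They differ by $2tb$, and $|b|\to1$. The pair therefore converges to a process of the form (5) with $m=1$, bounded $\|W_2^0\|$, and

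$$\|V_2\|=\sqrt2\,\tau\ge c\,\sigma^{a_1}.$$

All later steps obey (6). For $n\ge2$, the minimum in (2) is attained at some $k\ge1$. Lemma 4 and induction give $\|D_n\|\ge c\,\sigma^{a_n}$ for $2\le n\le H$. Applying (8) in each remaining round gives final distance at least $c\,\sigma^{(a_H)^R}$.

The constant does not depend on the subsequence. Combining this bound with (9) and Lemma 5 proves the theorem. ∎

## F Composition and General Losses

### F.1 Proof of Corollary 1

We use group privacy for concentrated differential privacy (Bun & Steinke, 2016). If $D_\lambda\le\lambda\rho$ for all $\lambda>1$ and all adjacent inputs, then $D_\lambda\le\lambda k^2\rho$ for inputs joined by $k$ adjacent steps. Cost $\rho$ therefore implies

$$\mathrm{KL}\le\rho\,\lceil|\theta-\theta'|\rceil^2\quad\text{for all }\theta,\theta'.$$

Take $\theta'=\theta+\delta g/2$, with $\theta$ and $g$ independent standard Gaussian vectors. With probability tending to one, this bound is at most $\rho\delta^2d$.

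Given the first view $x^1$, the other view is $x^2=2\theta-x^1$. The new checkpoint is $\frac12(\Phi_1(x^1)+\Phi_1(x^2))$. Under $\theta'$ and the same $x^1$, the other view is $x^2+\delta g$. The chain rule gives

$$\mathrm{KL}\ge\frac1{8\sigma^2}\,\mathbb E_{x^1}\big|\Phi_1(x^2+\delta g)-\Phi_1(x^2)\big|^2.$$

Apply Lemma 1 and (8) with initial law $N(0,1+\sigma^2)$. With probability tending to one over the data, $\theta$ and $g$, the right side is at least $c_\sigma\delta^{2a_H}d$. Since $a_H\le1/2$, this exceeds $\rho\delta^2d$ for a sufficiently small fixed $\delta$. ∎

### F.2 Proof of Proposition 2

Fix a large constant $\Lambda$. For each $j$, fact (G1) shows that all $|\langle J_j,\sigma e^i\rangle|$ exceed $2\Lambda\sigma$ with probability at least $c$. By Markov's inequality, the expected fraction of coordinates with some Taylor remainder above $\Lambda\sigma$ is $O(\sigma)$. So, for small $\sigma$, an expected fraction at least $c$ of the coordinates have all first-gradient gaps at least $\Lambda\sigma$.

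Condition on the views and consider one such coordinate $j$. Its decoding error has the form

$$Y+\sum_{h=1}^H\lambda_h\Big(U_h^0-\sum_iw_iU_h^i\Big),$$

where $U_h^i$ is the direction of run $i$, $Y$ is fixed, and the $\lambda_h$ are nonzero constants.

Apply the comparison of $x$ and $-x$ from the end of Lemma 4, with $r=\sigma$. With probability at least $c\sigma$ over $z_{1,j}$, the sum of $Y$ and the first term has absolute value at least a constant $c_3>0$. This settles the case $H=1$.

For $H\ge2$, independently require $z_{2,j}\ge\Lambda'$. The clean history then has norm at least $\Lambda'-B$ from step two onward. It differs from each executor's history by at most $2B\sqrt H$. By (3), the remaining terms total at most $C/(\Lambda'-B)$, which is below $c_3/2$ for a large constant $\Lambda'$.

The coordinate therefore has conditional mean-square error at least $c\sigma$. Averaging over the coordinates and the views proves the proposition. ∎
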